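# How Far Is a Merged Interfix-Graph from a Syntactic Monoid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dieck and Verwer (2023) propose to learn syntactic monoids by merging the states of an interfix-graph. The output, however, need not be a monoid. This raises a quantitative question: if a sample can be merged into $n$ states, how large can the smallest monoid that explains it be? We show that the worst case is $n^{\Theta(n)}$, as for ordinary automata, and at least $2^{\Omega(\sqrt n)}$ over two letters. If merges are also propagated through products of interfixes, the worst case on traces of length $\ell$ drops to $n^{\Theta(\log \ell)}$, for $n$ large compared to $\ell$. This allows any fixed small fraction of errors, and exact consistency costs at most a factor $\log^* n$ in the exponent. Finally, on enough random traces from a fixed hidden Markov model, the output of the original algorithm is already close to a monoid of quasi-polynomial size.

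## 1. Introduction

A deterministic finite automaton (**DFA**) reads a trace from left to right, whereas a monoid can assemble it in any order. To learn monoids from samples, Dieck and Verwer (2023) introduce the interfix-graph (**IG**). It has a state for each interfix of the sample, and transitions for appending and for prepending a letter. They apply an ordinary state-merging algorithm to it, and their Theorem 10 states that the result consists of the two Cayley graphs of a syntactic monoid.

That statement does not hold in general. Example 4 below is a sample of five traces on which it fails for every merge order. Still, a merged **IG** can parse every training trace from any index, so one might expect it to be close to a monoid. We ask whether this is so. *If the **IG** of a sample can be merged into $n$ states, must some monoid of comparable size classify the sample?* The monoid is not required to respect the merges.

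After fixing notation, we describe a stronger form of determinisation and a construction that turns non-associative multiplication tables into monoids. We then answer the question in three settings:

- With the original determinisation, the worst case is $n^{\Theta(n)}$, and $2^{\Omega(\sqrt n)}$ elements can be necessary over two letters (Theorem 9).
- When merges are closed under products, $n^{O(\log\ell)}$ elements suffice to classify 99% of a sample with traces of length at most $\ell$, and $n^{O(\log^* n\cdot\log\ell)}$ suffice for all of it (Theorem 10).
- The exponent $\log \ell$ is optimal, even over two letters and with a quarter of the traces misclassified (Theorem 11). Associativity alone therefore has a superpolynomial cost.
- On random traces, the original determinisation already gives a quasi-polynomial bound (Theorem 14 and Corollary 15).

### 1.1. Related Work

The blow-up from an $n$-state **DFA** to its syntactic monoid can reach $n^n$ (Holzer and König, 2004). Such bounds concern one given language. Ours must hold for every language that fits a sample, even though that sample has a small two-sided model. Poinsot et al. (2010) study associativity of partial multiplications through rewriting. We know of no earlier bounds on the size of a finite monoid that simulates one.

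The closest results come from communication complexity. Feldman et al. (2010) study aggregation rules whose output is independent of order and bracketing, and note that these need not be associative. They separate such rules from streaming algorithms using the promise problem SymmetricIndex. Lemma 8 is a many-valued version of that known lower bound, and our contribution in Theorem 9 is to realise it in an **IG**. Such a two-party argument cannot give Theorem 11, where every split of a trace already has a cheap simultaneous protocol. Bar-Yossef et al. (2002) show that one-way and simultaneous protocols are equivalent under product distributions. This is the idea behind the first step of Theorem 14.

Our upper bounds use locally consistent parsing (Cole and Vishkin, 1986; Mehlhorn et al., 1997) and the run and pair compression of Jeż (2016). The proof of Theorem 11 follows the outline of the generalised discrepancy method (see Sherstov, 2011).

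## 2. Definitions and Notation

We write $\lambda$ for the empty word and $[k]$ for $\{1,\dots,k\}$. Logarithms have base 2, and $\log^*$ is the iterated logarithm. An *interfix* is a contiguous subword.

The *index* of a function $f$ on $\Sigma^*$ is the number of classes of the congruence
$$u\equiv_f v\iff \forall x,y\in\Sigma^*: f(xuy)=f(xvy).$$
For the indicator function of a language, this is the size of its syntactic monoid. The index does not increase if we apply a morphism before $f$ or any function after it.

**Definition 1 (Monoid size of a sample)** *A sample is a finite set $D\subset\Sigma^*$ of traces, each labelled positive or negative. Let $\mu_\delta(D)$ be the least size of the syntactic monoid of a language that misclassifies at most a fraction $\delta$ of $D$, and let $\mu(D)=\mu_0(D)$.*

**Definition 2 (Merging properties)** *A merging of $D$ is a map $h$ from the interfixes of its traces to a set of states that is consistent and deterministic. It may in addition be product-closed.*

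- ***consistent:*** *if $u,v\in D$ and $h(u)=h(v)$, then $u$ and $v$ have the same label.*
- ***deterministic:*** *if $h(u)=h(v)$ and $a\in\Sigma$, then $h(ua)=h(va)$ and $h(au)=h(av)$, in each case provided both sides are defined.*
- ***product-closed:*** *if $h(u)=h(u')$ and $h(v)=h(v')$, then $h(uv)=h(u'v')$, provided both sides are defined.*

At every stage, the state-merging algorithm of Dieck and Verwer holds a merging. Conversely, fix a merging $h$ and keep merging states on which $h$ agrees. All forced merges stay inside the fibres of $h$, so none is rejected. Hence, if $D$ has a merging with $n$ states, some merge order terminates with at most $n$ states.

**Definition 3 (Magma)** *A magma is a finite set $S$ with a binary operation $*$, which need not be associative. A value of a nonempty word over $S$ is its product under some bracketing. We write $\langle w\rangle$ for the value obtained by multiplying from left to right.*

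## 3. State-merging and associativity

**Example 4** Let $\lambda, ab$ be positive and $a,b,ba$ negative. These five words are all the interfixes. No two of them with the same label can be extended by the same letter on the same side. Thus every merge between equally labelled states succeeds, and every run ends with the two states $\{\lambda,ab\}$ and $\{a,b,ba\}$.

Here $a$ and $b$ share a state while $ab$ and $ba$ do not, which is impossible in a monoid. In the resulting **DFA**, $a$ acts as a constant and $b$ as a swap. The learned language therefore has four syntactic classes, whereas Theorem 10 of Dieck and Verwer (2023) would allow at most three.

The example suggests maintaining a product-closed merging. After each merge, one repeatedly finds a violation of the third property and merges the states of $uv$ and $u'v'$. This is congruence closure (Downey et al., 1980), and the same principle underlies the grammars of Clark and Eyraud (2007). It takes polynomial time, since a trace $w$ has $O(|w|^3)$ pairs of adjacent interfixes. It never rejects merges that all hold in the target language, since a syntactic congruence is itself product-closed.

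A product-closed merging gives a multiplication table under which all bracketings of a training trace agree. On other words they may disagree, so the table still need not define a monoid.

### 3.1. Choosing a bracketing

To obtain a monoid, we select one bracketing for each word. The selection is local, so the context of an interfix affects only a few of its brackets at each level.

**Lemma 5 (Canonical bracketing)** *Let $S$ be a magma with $n\ge2$ elements and let $\ell\ge 2$.*

*(a) There is a function $f$ on $S^*$ of index $n^{O(\log^* n\cdot\log\ell)}$ such that $f(w)$ is a value of $w$ whenever $1\le|w|\le\ell$.*

*(b) For every distribution on these words and every $\delta\in(0,1)$, there is a function $f$ of index $n^{O(\log(\ell/\delta))}$ such that $f(w)$ is a value of $w$ with probability at least $1-\delta$.*

*In both cases, $f(w)=f(\lambda)$ only for $w=\lambda$.*

The function $f$ will shorten a word in rounds, which we describe first. Split $w$ into maximal runs $a_1^{k_1}\cdots a_t^{k_t}$, and call $a_1\cdots a_t$ its *skeleton*. Gap $g$ lies between $a_g$ and $a_{g+1}$. A *cutting rule of radius $r$* decides whether to cut each gap, using only the nearest $r$ skeleton letters on each side, or fewer where the skeleton ends. It must cut at least one of any $r$ consecutive gaps.

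The cuts divide the runs into blocks. Replace each run $a^k$ by $\langle a^k\rangle$, and then multiply each block from left to right. Call the resulting word $\rho(w)$, with $\rho(\lambda)=\lambda$. Every value of $\rho(w)$ is a value of $w$.

**Lemma 6** *If $f$ has index $m$ and $\rho$ comes from a cutting rule of radius $r$, then $f\circ\rho$ has index at most $n^{13r}m$.*

**Proof** Let the *type* of a run $a^k$ be $(a,\langle a^k\rangle)$. The word $\rho(w)$ depends only on the sequence of run types of $w$. Also, $k'$ and the type of $a^k$ determine the type of $a^{k+k'}$. Hence words with the same sequence of types are $\equiv_{f\circ\rho}$-equivalent. The words with fewer than $4r$ runs thus fall into at most $n^{8r}$ classes.

Now let $u$ have $t\ge4r$ runs. Its gaps $r,\dots,t-r$ are treated identically in every context. Among them, let $g_1$ be the first cut and $g_2$ the last, so that $g_1\le 2r-1<t-2r+1\le g_2$. The runs between these cuts are unaffected by the context. Therefore
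$$\rho(xuy)=\alpha\; c(u)\;\beta,$$
where $c(u)$ depends only on $u$, the word $\alpha$ only on $x$ and the first $3r$ run types of $u$, and $\beta$ only on $y$ and the last $3r$ run types of $u$. So these $6r$ types and the $\equiv_f$-class of $c(u)$ determine the class of $u$. In total there are at most $n^{8r}+n^{12r}m\le n^{13r}m$ classes. ■

**Proof of Lemma 5** Let $f_0$ fix the words of length at most one and send all longer words to one extra symbol. Its index is $n+2$. We take $f=f_0\circ\rho_R\circ\dots\circ\rho_1$ for rules of radius $r$. By Lemma 6, its index is at most $(n+2)n^{13rR}$. If the $R$ rounds reduce $w$ to one letter, then $f(w)$ is a value of $w$. Note that $|\rho(w)|-1$ is the number of cuts.

For (b), choose a fresh uniformly random subset $X\subseteq S$ in each round. Cut gap $g$ unless $a_g\in X$ and $a_{g+1}\notin X$. This is a rule of radius 2. Since $a_g\ne a_{g+1}$, each gap is cut with probability $3/4$. More than one letter therefore remains after $R$ rounds with probability at most $(3/4)^R\ell$. Take $R=\lceil\log_{4/3}(\ell/\delta)\rceil$, and fix the subsets by averaging over the distribution.

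For (a), we colour the skeleton as in Cole and Vishkin (1986). Start with the letters as colours, written in binary. In one step, replace each colour by $2j+b$, where $j$ is the lowest bit position at which it differs from the next colour and $b$ is its own bit there. At the last position use $j=0$. Neighbouring colours remain distinct, and after $O(\log^* n)$ steps at most six colours are in use.

Cut before each interior position whose colour is smaller than both neighbouring colours. A stretch with no such interior minimum first increases and then decreases, so it has at most 11 positions. Hence one of any 11 consecutive gaps is cut, and the rule has radius $O(\log^* n)$. Minima are not adjacent, so $|\rho(w)|-1\le(|w|-1)/2$. Thus $R=\lceil\log\ell\rceil$ rounds suffice. ■

## 4. Results

Our samples are easiest to describe over large alphabets. The following lemma, proved in Appendix A, transfers them to two letters.

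**Lemma 7 (Binary encoding)** *Let $D$ be a sample over $K\ge2$ letters with a merging of $n$ states. Encoding each letter by a suitable word of $O(\log K)$ bits gives a sample $D'$ with $\mu_\delta(D')\ge\mu_\delta(D)$ for all $\delta$. It has a merging of $O(K^4n)$ states, which is product-closed if the original one is.*

### 4.1. Results on the original determinisation

We use a situation in which two halves of a trace each hold a table and an address into the other table.

**Lemma 8 (cf. Feldman et al., 2010)** *Let $V$ be a finite set, and let $\alpha,\beta$ map $[k]\times V^{[k]}$ into a set of size $m$. Suppose that, among the inputs with $f(j)=g(i)$, the pair $(\alpha(i,f),\beta(j,g))$ determines this common entry. Then $m\ge|V|^{k/2}$.*

**Proof** Fix $i,j$ and draw $f,g$ uniformly subject to $f(j)=g(i)$. Each of $f,g$ is uniform, and they are independent given the common entry $p$. In terms of mutual information,
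$$\log|V|=I\big(p;\alpha(i,f),\beta(j,g)\big)\le I\big(f(j);\alpha(i,f)\big)+I\big(g(i);\beta(j,g)\big).$$
The entries of a uniform $f$ are independent, so $\sum_j I(f(j);\alpha(i,f))\le\log m$ for every $i$. The same holds for $g$. Summing over $i$ and $j$ gives $k^2\log|V|\le2k\log m$. ■

**Theorem 9 (Exponential gap)** *If $D$ has a merging with $n$ states, then $\mu(D)\le n^n$. For all large $n$, there are samples that have a merging with at most $n$ states and satisfy:*

*(a) $\mu(D)\ge n^{\Omega(n)}$, with traces of length four;*

*(b) $\mu(D)\ge 2^{\Omega(\sqrt n)}$, over two letters.*

**Proof** The appending transitions, completed by self-loops, form an $n$-state **DFA** that classifies $D$. Its transition monoid has at most $n^n$ elements.

(a) Let $V=[k]$. Take letters $s_c,t_c,A_{i,f},B_{j,g}$ for $c,i,j\in[k]$ and $f,g\in V^{[k]}$. The traces are
$$s_c\,A_{i,f}\,B_{j,g}\,t_c\qquad\text{with } f(j)=g(i).$$
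Such a trace is positive if the common entry $p$ equals $c$. The state of an interfix consists of its shape and the following information.

| Shape | Stored information |
|---|---|
| $\lambda,\ s,\ t$ | none |
| $A,\ sA$ | $i$ |
| $B,\ Bt$ | $j$ |
| $AB,\ sAB,\ ABt$ | $p$ |
| $sABt$ | the label |

This map is consistent and has $7k+5$ states. It is also deterministic. Appending $B_{j,g}$ to a state that stores $i$ yields $p=g(i)$, and prepending $A_{i,f}$ to one that stores $j$ yields $p=f(j)$. The letter that completes a trace carries $c$, which is compared with $p$. All other steps copy information from the state or the letter.

Let $\varphi$ be the syntactic morphism of a language that classifies $D$. Trying the contexts $(s_c,t_c)$ shows that $\varphi(A_{i,f})$ and $\varphi(B_{j,g})$ determine $p$. Lemma 8 gives $\mu(D)\ge k^{k/2}$.

(b) By Lemma 7 we may use six letters: left bits $0,1$, right bits $\bar0,\bar1$, and $a,b$. Let $V=\{0,1\}$. The traces are
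$$f(k)\cdots f(1)\;a^i\,b^j\;\overline{g(1)}\cdots\overline{g(k)}\qquad\text{with } i,j\in[k],\ f(j)=g(i),$$
labelled by the common entry. Applying Lemma 8 to the syntactic classes of the two halves gives $\mu(D)\ge2^{k/2}$.

For an interfix $u$ with $s$ left bits and $t$ right bits, define
$$\tau(u)=\big(|u|_b-s,\ |u|_a-t,\ \min(s,1),\ \min(t,1)\big),$$
where $|u|_a$ and $|u|_b$ count letters. Call $u$ *resolved* if the first two entries are at most 0 and the last two equal 1. In other words, $u$ contains the whole stretch from $f(j)$ to $\overline{g(i)}$. Let $h(u)$ be the common entry if $u$ is resolved, and $\tau(u)$ otherwise.

This map is consistent and has $O(k^2)$ states. An extension of a resolved interfix keeps its state. For an unresolved $u$, the tuple $\tau(u)$ and the new letter determine the new tuple, and hence whether the extension is resolved. If it is, the new letter is exactly $f(j)$ or $\overline{g(i)}$, and so it determines the new state. Thus $h$ is deterministic. ■

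### 4.2. Results on product-closed mergings

**Theorem 10 (Upper bound)** *Let $D$ have traces of length at most $\ell$ and a product-closed merging with $n$ states, where $n,\ell\ge2$. For every $\delta\in(0,1)$,*
$$\mu_\delta(D)\le n^{O(\log(\ell/\delta))}\qquad\text{and}\qquad\mu(D)\le n^{O(\log^* n\cdot\log\ell)}.$$
*The constants depend neither on the alphabet nor on the number of traces.*

**Proof** Let $S$ consist of the states and a new element $\bot$. Put $h(u)*h(v)=h(uv)$ whenever $uv$ is an interfix, and let all remaining products be $\bot$. This is well defined because $h$ is product-closed. Map each letter $a$ to $h(a)$, or to $\bot$ if it does not occur in $D$. By induction on the bracketing, every value of the image of a nonempty trace $w$ equals $h(w)$, which determines its label.

Now apply Lemma 5, using in part (b) the image of a uniformly random nonempty trace. Accept a word if $f$ sends its image to the state of a positive trace. The empty trace can be classified separately, since $f$ distinguishes it. ■

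The monoid just constructed stores a few states for each of about $\log\ell$ levels. We now show that no monoid can avoid this.

**Theorem 11 (Lower bound)** *Let $H\ge3$, $\ell=2^H-1$ and $N\ge2^{6\ell^2}$. There is a sample $D$ of traces of length $\ell$ with a product-closed merging of at most $n=2\ell N+1$ states, such that*
$$\mu_{1/4}(D)\ \ge\ N^{(H-2)/4}\ \ge\ n^{(H-2)/8}.$$
*Over two letters, for infinitely many $n$, there are samples with a product-closed merging of at most $n$ states and traces of length $\ell'=(\log n)^{\Theta(1)}$, such that $\mu_{1/4}\ge n^{\Omega(\log\ell')}$.*

In the construction, each position has a sign that can be learned by comparing its letter with the letter at any position of higher rank. A merging can use whichever comparison the bracketing offers. A monoid must also be well defined on words where the comparisons disagree, and this forces it to remember many letters at once.

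The *rank* $\nu(q)$ of a position $q\in[\ell]$ is the exponent of the largest power of two dividing $q$. Every interval has a unique position of highest rank, its *top*. The top of $[\ell]$ is the *root*. An *arc* into $q$ is a pair $(p,q)$ with $\nu(p)>\nu(q)$. There are fewer than $\ell^2/2$ arcs, and each gets a table $T_{pq}:[N]^2\to\{-1,1\}$. For a set $E$ of arcs and $x\in[N]^\ell$, put
$$\chi_E(x)=\prod_{(p,q)\in E}T_{pq}(x_p,x_q).$$

A *side* is a nonempty proper prefix or suffix $J$ of $[\ell]$. Let $\partial_EJ$ be the set of positions in $J$ that are joined by an arc of $E$, in either direction, to a position outside $J$. Expectations below are over uniform $x$. The next lemma is proved in Appendix B.

**Lemma 12** *The tables can be chosen so that the following holds for every $E$ and every side $J$. If $F:[N]^\ell\to\{-1,1\}$ depends on $(x_q)_{q\in J}$ only through a function with at most $m$ values, then*
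$$\big(\mathbb E[F\chi_E]\big)^2\le N^{-1/4}+mN^{-|\partial_EJ|}.$$

**Proof of Theorem 11** Fix such tables. Call $x$ *admissible* if, for each $q$ other than the root, $T_{pq}(x_p,x_q)$ has the same value $b_q$ on all arcs into $q$. The sample consists of the words $w_x=(1,x_1)\cdots(\ell,x_\ell)$ for admissible $x$. The label of $w_x$ is the product of all the $b_q$.

*The merging.* Give $\lambda$ its own state. To an interfix covering an interval $J$ with top $p$, assign the state
$$\Big(p,\ x_p,\ \prod_{q\in J\setminus\{p\}}b_q\Big).$$
This depends only on the interfix, because $b_q=T_{pq}(x_p,x_q)$. For a whole trace, the last entry is the label. Suppose two adjacent interfixes have tops $p$ and $q$, with $\nu(p)>\nu(q)$. Their concatenation has top $p$, and its sign is the product of their signs and $T_{pq}(x_p,x_q)$. Hence this is a product-closed merging with at most $2\ell N+1$ states.

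*The density of the sample.* Call $E$ *even*, respectively *odd*, if every position other than the root has an even, respectively odd, number of incoming arcs in $E$. For signs $t_1,\dots,t_k$, the average of $\prod_{i\in B}t_i$ over subsets $B$ of even size is 1 if all signs agree and 0 otherwise. Over subsets of odd size, it is their common value if they agree and 0 otherwise.

It follows that the average of $\chi_E$ over even $E$ is the indicator of admissibility. The average over odd $E$ is a function $\psi$ that equals the label on admissible $x$ and vanishes elsewhere.

If $E\neq\emptyset$, some side has $|\partial_EJ|\ge1$. Lemma 12 with $F=1$ then gives $|\mathbb E\chi_E|\le\sqrt2N^{-1/8}$. The empty set makes up a fraction at least $2^{-\ell^2/2}\ge N^{-1/12}$ of the even sets. So the fraction $\gamma$ of admissible $x$ satisfies
$$\gamma\ge N^{-1/12}-\sqrt2N^{-1/8}\ge \tfrac12N^{-1/12}.$$

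*The size of a monoid.* Take a language with $m$ syntactic classes that misclassifies at most a quarter of $D$. For every $x$, admissible or not, let $F(x)=1$ if $w_x$ is in the language and $F(x)=-1$ otherwise. Then $\mathbb E[F\psi]\ge\gamma/2$. Since $\psi$ is an average, some odd $E$ has
$$\mathbb E[F\chi_E]\ge\tfrac14N^{-1/12}.\tag{1}$$

Every $q$ other than the root has an incoming arc $(p,q)$ in this $E$. Both ends are multiples of $2^{\nu(q)}$, so $|p-q|\ge2^{\nu(q)}$. Thus $q\in\partial_EJ$ for at least $2^{\nu(q)}$ sides $J$. There are $2^{H-1-j}$ positions of rank $j$, and so
$$\sum_J|\partial_EJ|\ge\sum_{j=0}^{H-2}2^{H-1-j}\,2^j=(H-1)2^{H-1}.$$
There are fewer than $2^{H+1}$ sides, so one of them has $|\partial_EJ|\ge(H-1)/4$. The function $F$ depends on the letters in this side only through the syntactic class of the word they form. By (1) and Lemma 12,
$$N^{-1/4}+mN^{-(H-1)/4}\ \ge\ \tfrac1{16}N^{-1/6}\ \ge\ 2N^{-1/4}.$$
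Hence $m\ge N^{(H-2)/4}$, and $n\le N^2$ gives the second inequality.

For two letters, take $N=2^{6\ell^2}$ and apply Lemma 7 with $K=\ell N$. The traces then have length $\Theta(\ell^3)$ and the merging has $N^{O(1)}$ states. ■

### 4.3. Results on random traces

The samples in Theorem 9 rely on a hidden agreement between the two halves of a trace. We now show that a source with bounded memory cannot produce such a gap.

A hidden Markov model (**HMM**) with $s$ states consists of an initial distribution $\pi$ and nonnegative $s\times s$ matrices $M_a$, for $a\in\Sigma$, whose sum $M$ is stochastic. Write $M_w$ for the product of the matrices along $w$. In $\ell$ steps, the model emits $w\in\Sigma^\ell$ with probability $\pi M_w\mathbf 1$.

**Definition 13 (Two-sided automaton)** *A two-sided automaton is a complete **DFA** with start state $q_0$ and transitions $q\mapsto q\cdot a$, together with prepending transitions $q\mapsto a\cdot q$. Extend both to words, and put $h(u)=q_0\cdot u$. A word is coherent if $h(au)=a\cdot h(u)$ for each of its interfixes $au$ with $a\in\Sigma$.*

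In other words, all ways of building a coherent word letter by letter lead to the same state. A merged **IG**, with its missing transitions completed in any way, is a two-sided automaton on which every training trace is coherent.

**Theorem 14 (Random traces)** *Fix an **HMM** with $s$ states, and let $\ell\ge2$ and $\delta\in(0,1)$. Let $A$ be a two-sided automaton with $n$ states, on which a random trace of length $\ell$ is incoherent with probability at most $\varepsilon$. Then some language with $(n\ell)^{O(\log(\ell/\delta))}$ syntactic classes disagrees with $A$ with probability at most $\delta+2s\ell^3\varepsilon$. The implied constant depends only on the **HMM**.*

**Proof** For nonempty $u,v$ with $t=|uv|\le\ell$ and a hidden state $z$, define the weight
$$W(u,z,v)=(\pi_tM_u)_z\,(M_v\mathbf 1)_z,\qquad\text{where }\pi_t=\sum_{i=0}^{\ell-t}\pi M^i.$$
This is the expected number of occurrences of $uv$ in the trace with hidden state $z$ between $u$ and $v$. Interfixes of coherent words are coherent. The triples with $uv$ incoherent therefore have total weight at most $\binom{\ell+1}3\varepsilon\le\ell^3\varepsilon/6$.

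*Multiplying when $z$ is known.* Group the triples by the key $(|u|,h(u),z,|v|,h(v))$. Within a group, $u$ and $v$ range over a product set, and the weight factors. Write $p=h(u)$ and $q=h(v)$. We always have $h(uv)=p\cdot v$, and for coherent $uv$ this equals $u\cdot q$.

By averaging over $u$, there is a $u_0$ such that the triples of the group with $p\cdot v\ne u_0\cdot q$ weigh no more than those with $p\cdot v\ne u\cdot q$. Let $G$ map the key to $u_0\cdot q$, and define it arbitrarily on keys of weight zero. Call a triple *wrong* if $G$ does not return $h(uv)$. The wrong triples have total weight at most $\ell^3\varepsilon/6$.

Call $z$ *plausible* for $(u,v)$ if $W(u,z,v)\ge\frac18\max_{z'}W(u,z',v)$. Call $(u,v)$ *bad* if it forms a wrong triple with some plausible $z$. The expected number of occurrences of bad pairs is at most $8s\cdot\ell^3\varepsilon/6\le2s\ell^3\varepsilon$.

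*Finding a plausible $z$.* Let $\lfloor X\rfloor$ denote the matrix $X$ with each positive entry rounded down to an integer power of $\theta=1+1/\ell$. Suppose we compute $M_u$ along any bracketing, rounding each letter matrix and each product. The result $X$ satisfies $\theta^{-2|u|}M_u\le X\le M_u$ entrywise. Note that $\theta^{2\ell}<8$. So if $X$ and $Y$ are obtained in this way from $u$ and $v$, any $z$ maximising $(\pi_{|uv|}X)_z(Y\mathbf 1)_z$ is plausible.

Let $c$ be the least positive entry of the matrices $M_a$. For $|u|\le\ell$, the positive entries of $X$ are powers of $\theta$ in $[c^\ell/8,1]$, of which there are $O(\ell^2)$. All these matrices therefore belong to a set $\mathcal X$ of size $\ell^{O(1)}$.

*The magma.* Let $Q$ be the state set of $A$, and let $S=([\ell]\times Q\times\mathcal X)\cup\{\bot\}$. Define
$$(i,p,X)*(j,q,Y)=\big(i+j,\ G(i,p,z,j,q),\ \lfloor XY\rfloor\big),$$
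where $z$ is the first maximiser of $(\pi_{i+j}X)_z(Y\mathbf 1)_z$. Products that involve $\bot$ or fall outside the range are $\bot$. Map each letter $a$ to $(1,h(a),\lfloor M_a\rfloor)$.

Suppose that no bad pair occurs in the trace $w$. By induction on the bracketing, every value of the image of a nonempty interfix $u$ has the form $(|u|,h(u),X)$, with $X$ as above. In particular, every value of the image of $w$ tells us whether $A$ accepts $w$. Since $|S|\le n\ell^{O(1)}$, Lemma 5(b) gives the required language with an additional error of $\delta$. ■

**Corollary 15** *Let $\eta\in(0,1)$. Draw at least $2s\ell^3\delta^{-1}\big(2|\Sigma|n\ln n+\ln(1/\eta)\big)$ independent traces of length $\ell$ from the **HMM**. With probability at least $1-\eta$, the following holds for all labellings and merge orders. If the completed output has at most $n$ states, it is within error $2\delta$ of a language with $(n\ell)^{O(\log(\ell/\delta))}$ syntactic classes.*

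**Proof** Put $\varepsilon=\delta/(2s\ell^3)$. Padding with unused states, there are at most $n^{2|\Sigma|n}$ transition structures to consider. One whose probability of incoherence exceeds $\varepsilon$ is coherent on all of $d$ independent traces with probability at most $e^{-\varepsilon d}$. Take a union bound and apply Theorem 14. ■

## 5. Discussion

In the worst case, the size of a merged **IG** says little more about monoids than the size of a **DFA** does. Closing merges under products removes most of this gap. What remains is a factor of $\log\ell$ in the number of bits per state. When the sample comes from a fixed **HMM** and is large compared to the output, the data have much the same effect as that closure.

No effective determinisation can reject exactly those sets of merges that hold in no consistent regular language. Gurevich (1966) proved it undecidable whether equations $u_1=v_1,\dots,u_k=v_k$ imply $u=v$ in all finite semigroups. Given such an instance with $u\neq v$, label $u$ positive and $v$ negative, and add the negative trace $u_1v_1\cdots u_kv_k\#$ with a fresh letter $\#$. The merges of each $u_i$ with $v_i$ hold in some consistent regular language exactly when the implication fails.

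Several bounds remain open. Over two letters, Theorem 9 leaves a gap between $2^{\Omega(\sqrt n)}$ and $n^n$. Theorem 11 matches Theorem 10 only for traces that are short compared to the number of states, such as $\ell=O(\sqrt{\log n})$. We do not know whether the factor $\log^* n$ is needed, or whether Theorem 14 holds with a polynomial bound.

## Appendix A. Binary Encoding

**Proof of Lemma 7** Number the letters by strings $c_1\cdots c_b$ of $b=\lceil\log K\rceil$ bits. Encode each as $110\,c_10\cdots c_b0$, a word of length $\kappa=2b+3$, and call this morphism $e$. Taking inverse images of languages under $e$ shows $\mu_\delta(D')\ge\mu_\delta(D)$.

In an encoded trace, $11$ occurs only at the start of a codeword. An interfix containing no complete codeword has length below $2\kappa$, and we give it its own state. Any other interfix factors uniquely as $x\,e(u)\,y$, where $u$ is a nonempty interfix of $D$, $x$ is a proper suffix of a codeword, and $y$ is a proper prefix of one. Give it the state $(x,h(u),y)$. This map is consistent and has at most $2^{2\kappa}(n+1)=O(K^4n)$ states.

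Appending a bit to $x\,e(u)\,y$ either lengthens $y$ or completes a codeword $e(a)$. In the second case, $h(u)$ and $a$ determine $h(ua)$. Prepending is symmetric, so the map is deterministic.

Finally, suppose $h$ is product-closed, and consider two adjacent interfixes. If one contains no codeword, its state identifies it, and determinism gives the state of the product. Otherwise they have states $(x,h(u),y)$ and $(x',h(u'),y')$, where $yx'=e(v)$ with $|v|\le1$. The product has state $(x,h(uvu'),y')$, and $h(uvu')$ is determined by $h(u)$, $v$ and $h(u')$. ■

## Appendix B. Choosing the Tables

**Proof of Lemma 12** Choose all table entries independently and uniformly. For a side $J$, write $x=(y,z)$, where $y$ is the part in $J$. We first show that, with positive probability,
$$\big|\mathbb E_z[\chi_E(y,z)\chi_E(y',z)]\big|\le N^{-1/4}\tag{2}$$
for all $E$, all $J$, and all $y,y'$ that differ somewhere in $\partial_EJ$.

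Fix these objects. Pick $i\in\partial_EJ$ with $y_i\ne y'_i$, and an arc of $E$ joining $i$ to some $j\notin J$. Write $T$ for its table, with the argument at $i$ first, and condition on all other tables. The expectation in (2) has the form
$$\frac1N\sum_{z_j\in[N]}c(z_j)\,T(y_i,z_j)\,T(y'_i,z_j),\qquad|c(z_j)|\le1.$$
The $N$ products of table entries are independent uniform signs. By Hoeffding's inequality, (2) fails with probability at most $2e^{-\sqrt N/2}$. There are at most $2^{\ell^2/2}\cdot2\ell\cdot N^{2\ell}\le N^{\log N}$ choices of $E,J,y,y'$. Since $N\ge2^{294}$, the union bound is below 1. Fix tables satisfying (2).

Now let $F$ be as in the lemma, and put $r=|\partial_EJ|$. Partition the assignments $y$ into at most $m$ nonempty classes $C$ on which $F(y,\cdot)$ is a fixed function $F_C$. Let $P_C$ be the probability of $C$, and let $g_C(z)$ be the average of $\chi_E(y,z)$ over $y\in C$. By the Cauchy–Schwarz inequality,
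$$\big(\mathbb E[F\chi_E]\big)^2=\Big(\sum_CP_C\,\mathbb E_z[F_Cg_C]\Big)^2\le\sum_CP_C\,\mathbb E_z[g_C^2].$$
Two independent uniform members of $C$ agree on $\partial_EJ$ with probability at most $N^{-r}/P_C$. All other pairs satisfy (2). Hence $\mathbb E_z[g_C^2]\le N^{-1/4}+N^{-r}/P_C$, and summing over the classes gives $N^{-1/4}+mN^{-r}$. ■
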